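# Efficient Marginal Pseudoinversion from the Normal Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private mechanisms often measure one collection of marginals and use the noisy answers to estimate another. Mullins, Fuentes, Xiao, Kifer, Musco, and Sheldon proved that the pseudoinverse estimate can be computed without forming the data vector: split each measurement into residuals, average the residuals with inverse-variance weights, and reassemble them. Their proof passes through a factorization of the Gaussian likelihood and a theory of reconstruction from residuals. We give a short, direct proof. Multiplying the normal equations by a residual query leaves an equation in that residual alone, and its solution is the average computed by the algorithm. The argument covers repeated measurements, unequal noise scales, and marginals that the measurements do not determine.

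## 1 Introduction

Marginals are among the statistics most often released under differential privacy. Noisy marginals usually disagree where they overlap, and they may leave other marginals of interest undetermined. *Reconstruction* turns them into one consistent set of answers. The standard method, used in the matrix mechanism [2], answers every query from the least-squares data vector of minimum norm.

This vector has length exponential in the number of attributes. Mullins et al. [1] showed that its marginals can nevertheless be computed efficiently with the *residual* queries of ResidualPlanner [3]. Their algorithm is called Efficient Marginal Pseudoinversion (EMP). Its correctness is their Theorem 3, which we regard as their main theorem: their Proposition 1, Lemma 1, and Theorems 1 and 2 all enter its proof.

We prove this theorem, together with its extension to unequal noise scales, directly from the normal equations. In those equations, each measured marginal contributes an array that is constant along the attributes the marginal omits. A residual query takes differences along its own attributes, so it removes every measurement that omits one of them. The terms that remain already carry the weights used by EMP.

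The whole proof is in Appendix A. It assumes only textbook rules for Kronecker products and pseudoinverses. For completeness, we also recover the intermediate theorems of [1] and its running time bound, although the main proof needs none of them.

## 2 Preliminaries

We use the notation of [1]. Records have $d$ attributes, and attribute $k$ takes $n_k$ values. An attribute with one value can be deleted without affecting any answer, so we assume $n_k\ge2$. For $\gamma\subseteq[d]$, put $n_\gamma=\prod_{k\in\gamma}n_k$, and put $n=n_{[d]}$. The data vector $p\in\mathbb R^n$ holds the count of each possible record. An expression such as $(Q_j)_j$ denotes blocks stacked vertically.

### 2.1 Marginals and residuals

Let $I_k$ be the identity matrix and $1_k$ the all-ones column of size $n_k$. Let $D_{(k)}$ be the $(n_k-1)\times n_k$ matrix of successive differences, with either sign convention. Its kernel is spanned by $1_k$. The marginal and residual queries are

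$$
M_\gamma=\bigotimes_{k=1}^d\begin{cases}I_k&k\in\gamma\\1_k^\top&k\notin\gamma,\end{cases}
\qquad
R_\tau=\bigotimes_{k=1}^d\begin{cases}D_{(k)}&k\in\tau\\1_k^\top&k\notin\tau.\end{cases}
$$

Thus $R_\tau=D_\tau M_\tau$, where $D_\tau=\bigotimes_{k\in\tau}D_{(k)}$ and $D_\emptyset=1$. For $\tau\subseteq\gamma$, EMP uses the following matrix and its Moore–Penrose pseudoinverse, which is computed factor by factor:

$$
A_{\gamma,\tau}=\bigotimes_{k=1}^d\begin{cases}D_{(k)}^+&k\in\tau\\1_k/n_k&k\in\gamma\setminus\tau\\1&k\notin\gamma,\end{cases}
\qquad
A_{\gamma,\tau}^+=\bigotimes_{k=1}^d\begin{cases}D_{(k)}&k\in\tau\\1_k^\top&k\in\gamma\setminus\tau\\1&k\notin\gamma.\end{cases}
$$

We need three identities among these matrices.

**Lemma 1.** *For all $\gamma,\tau\subseteq[d]$:*

- *(a) $R_\tau M_\gamma^\top=(n/n_\gamma)A_{\gamma,\tau}^+$ if $\tau\subseteq\gamma$, and $R_\tau M_\gamma^\top=0$ otherwise;*
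- *(b) $A_{\gamma,\tau}^+M_\gamma=R_\tau$ if $\tau\subseteq\gamma$;*
- *(c) $M_\gamma=\sum_{\tau\subseteq\gamma}A_{\gamma,\tau}R_\tau$.*

Appendix A reads all three from one table of Kronecker factors. The identities themselves are known. Part (b) is Lemma 1 of [1], and part (c) is the noiseless reconstruction of [3]. The zero case of (a) is a classical property of interactions [4]. The other case is equivalent to $A_{\gamma,\tau}^+=R_\tau M_\gamma^+$, which [1] notes in passing. Our simplification comes from applying (a) to the normal equations.

### 2.2 Least-squares reconstruction

Several earlier methods exploit the same structure. Ding et al. [5] compute consistent data cubes by summing the normal equations over cells, and we owe that idea to them. Summing alone couples a marginal to its lower-order marginals, which leads to a recursion over attribute sets. Taking differences as well removes the coupling.

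Awan et al. [6] average marginals with the same inverse-variance weights as EMP and then apply recursive projections. They prove that the result is the best linear unbiased estimate. Unbiased estimation applies only to marginals that the measured queries determine, whereas EMP answers every marginal.

McKenna et al. [7, Theorems 8 and 9] find generalized inverses and eigenvectors of marginal Gram matrices, and Fourier bases play a similar role in [8, 9, 10]. One could analyze EMP by diagonalizing the Gram matrix, inverting it on its range, and converting the result to residual coordinates. Parts (a) and (b) of Lemma 1 do imply that the rows of $R_\tau$ are eigenvectors, so the underlying structure is the same. Our argument needs no eigendecomposition or conversion between bases.

Later work applies residual reconstruction to adaptive query answering [11] and synthetic data [12].

## 3 Efficient Reconstruction from Marginals

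In this section, we state the algorithm and the main theorem. Let $\mathcal Q=(\gamma_1,\dots,\gamma_r)$ list the measured marginals, with repetitions allowed, and let $M_{\mathcal Q}=(M_{\gamma_j})_j$. Measurement $j$ has answer $y_j\in\mathbb R^{n_{\gamma_j}}$ and noise scale $\sigma_j>0$. Write $y=(y_j)_j$ and

$$
J_\tau=\{j:\tau\subseteq\gamma_j\},\qquad \mathcal S=\{\tau:J_\tau\ne\emptyset\}.
$$

Algorithm 1 is Algorithm 4 of [1], with its call to GReM-MLE (their Algorithm 3) written out and with a separate noise scale for each measurement.

> **Algorithm 1: Efficient Marginal Pseudoinversion [1]**
>
> **Input:** workload $\mathcal W\subseteq2^{[d]}$ and measurements $(\gamma_j,y_j,\sigma_j)$ for $j=1,\dots,r$.
>
> 1. For $\tau\in\mathcal S$ and $j\in J_\tau$, set $z_{\tau,j}=A_{\gamma_j,\tau}^+y_j$, $\ \sigma_{\tau,j}^2=\sigma_j^2n_{\gamma_j}/n_\tau$, and $\Sigma_{\tau,j}=\sigma_{\tau,j}^2D_\tau D_\tau^\top$.
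> 2. For $\tau\in\mathcal S$, set $\hat\alpha_\tau=\big(\sum_{j\in J_\tau}\Sigma_{\tau,j}^{-1}\big)^{-1}\sum_{j\in J_\tau}\Sigma_{\tau,j}^{-1}z_{\tau,j}$.
> 3. For $\gamma\in\mathcal W$, return $\hat\mu_\gamma=\sum_{\tau\in\mathcal S,\,\tau\subseteq\gamma}A_{\gamma,\tau}\hat\alpha_\tau$.

Each $D_{(k)}$ has independent rows, so $D_\tau D_\tau^\top$ is invertible. It cancels in Line 2, leaving

$$
\hat\alpha_\tau=\frac{\sum_{j\in J_\tau}\sigma_{\tau,j}^{-2}z_{\tau,j}}{\sum_{j\in J_\tau}\sigma_{\tau,j}^{-2}}.\tag{1}
$$

**Theorem 1** (Marginal pseudoinversion; Theorems 3 and 5 of [1]). *Let $V=(\sigma_j^{-1}M_{\gamma_j})_j$ and $v=(\sigma_j^{-1}y_j)_j$. For every workload $\mathcal W$ and every $\gamma\in\mathcal W$, Algorithm 1 returns*

$$\hat\mu_\gamma=M_\gamma V^+v.$$

*In particular, if all noise scales are equal, then $\hat\mu_\gamma=M_\gamma M_{\mathcal Q}^+y$.*

The theorem holds for every $y$, and hence for the Gaussian measurements $y_j=M_{\gamma_j}p+\mathcal N(0,\sigma_j^2I)$ considered in [1].

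The proof, in Appendix A, computes the residuals of $V^+v$. The normal equations show that the measured residuals equal (1). Membership in the row space shows that the others vanish. Lemma 1(c) then gives Line 3. Table 1 shows what these steps replace.

| Task | Proof in [1] | Proof here |
|---|---|---|
| Obtain the weights | Residual covariances and independence (Theorem 2) | The scalar $n/n_\gamma$ in Lemma 1(a) |
| Connect to least squares | A rank count, a change of variables for densities, and three equivalent objectives (Theorems 2 and 3) | Multiply the normal equations by $R_\tau$ |
| Show that the residual estimates come from one data vector | Full row rank of the stacked residual matrix (Theorem 1) | Unnecessary, since we start from $V^+v$ |
| Recover the marginals | Pseudoinverse of a block matrix (Proposition 1) | Expand a product, Lemma 1(c) |

*Table 1: Ingredients of the two proofs. Numbers in the middle column refer to [1].*

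## 4 Further Consequences of the Identities

In this section, we recover the results that accompany the main theorem in [1]. Their proofs appear in Appendix B.

### 4.1 Reconstruction from residuals

The same argument applies when residuals are measured directly.

**Proposition 1** (Proposition 1 and Theorem 1 of [1]). *Let $\mathcal T\subseteq2^{[d]}$ and $R_{\mathcal T}=(R_\tau)_{\tau\in\mathcal T}$. For any $\alpha=(\alpha_\tau)_{\tau\in\mathcal T}$ and any $\gamma$, the vector $\hat p=R_{\mathcal T}^+\alpha$ satisfies*

$$M_\gamma\hat p=\sum_{\tau\in\mathcal T,\,\tau\subseteq\gamma}A_{\gamma,\tau}\alpha_\tau.$$

*If each $\alpha_\tau$ minimizes a function $L_\tau$, then $\hat p$ minimizes $\sum_{\tau\in\mathcal T}L_\tau(R_\tau q)$ over $q\in\mathbb R^n$.*

### 4.2 Residuals under Gaussian noise

Theorem 1 treats the matrices $\Sigma_{\tau,j}$ only as weights. Under Gaussian noise they are also the covariances of the $z_{\tau,j}$. Write $H_\gamma=(A_{\gamma,\tau}^+)_{\tau\subseteq\gamma}$.

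**Proposition 2** (Theorem 2 of [1]). *Let $y_\gamma\sim\mathcal N(M_\gamma p,\sigma^2I)$. The vectors $z_\tau=A_{\gamma,\tau}^+y_\gamma$, for $\tau\subseteq\gamma$, are independent, with*

$$z_\tau\sim\mathcal N\big(R_\tau p,\ \sigma^2(n_\gamma/n_\tau)D_\tau D_\tau^\top\big).$$

*The matrix $H_\gamma$ is invertible, and the log-density of $y_\gamma$ equals the sum of the log-densities of the $z_\tau$ plus $\log|\det H_\gamma|$.*

### 4.3 Computational complexity

All residuals of a marginal can be processed together, one attribute at a time, as in Yates's algorithm [13].

**Proposition 3.** *Put $c_\gamma=\max(1,|\gamma|)\,n_\gamma$. Algorithm 1 can be implemented with*

$$\mathcal O\Big(\sum_{j=1}^rc_{\gamma_j}+\sum_{\gamma\in\mathcal W}c_\gamma\Big)$$

*arithmetic operations and table lookups.*

The analysis in [1] assumes that each measured set lies inside a workload set and is measured a bounded number of times. Under that assumption, Proposition 3 gives their bound $\mathcal O(\sum_{\gamma\in\mathcal W}2^{|\gamma|}c_\gamma)$. If, in addition, the measured sets belong to $\mathcal W$, the factor $2^{|\gamma|}$ disappears.

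## 5 Discussion

The averages computed by EMP are the normal equations written in residual coordinates. This observation proves correctness without a probabilistic model or an auxiliary optimization problem. The proof works for any $(n_k-1)\times n_k$ matrices $D_{(k)}$ whose kernels are the constant vectors, so it also covers the subtraction matrices of [3].

**Limitations.** The contribution is the proof; the algorithm and Theorem 1 are due to [1]. Theirs is the only earlier proof of the full statement that we know, and we know [11] only through its description in [12]. Like the theorem, our argument requires a single weight for all cells of a measured marginal. It does not address reconstruction with non-negativity constraints.

**Future Work.** With cell-dependent weights, multiplying by $R_\tau$ still removes the measurements outside $J_\tau$, but the remaining equation can involve other residuals. It would be useful to know when this coupled system still has a fast direct solution.

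## Appendix A: Marginal Pseudoinversion Proofs

We use the following textbook facts [14].

- The Kronecker product is linear in each factor. Transposes, pseudoinverses, and products with compatible factors are computed factor by factor.
- For a real matrix $Q$, the matrix $Q^+Q$ is the orthogonal projection onto $(\ker Q)^\perp$. For any $b$, the vector $x=Q^+b$ lies in the range of $Q^\top$ and satisfies the normal equations $Q^\top(Qx-b)=0$.

**Proof of Lemma 1.** The table lists the $k$th Kronecker factor of each matrix. Its last two columns apply when $\tau\subseteq\gamma$.

| | $R_\tau$ | $M_\gamma$ | $R_\tau M_\gamma^\top$ | $A_{\gamma,\tau}^+$ | $A_{\gamma,\tau}R_\tau$ |
|---|---|---|---|---|---|
| $k\in\tau\cap\gamma$ | $D_{(k)}$ | $I_k$ | $D_{(k)}$ | $D_{(k)}$ | $D_{(k)}^+D_{(k)}$ |
| $k\in\gamma\setminus\tau$ | $1_k^\top$ | $I_k$ | $1_k^\top$ | $1_k^\top$ | $1_k1_k^\top/n_k$ |
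| $k\notin\gamma\cup\tau$ | $1_k^\top$ | $1_k^\top$ | $n_k$ | $1$ | $1_k^\top$ |
| $k\in\tau\setminus\gamma$ | $D_{(k)}$ | $1_k^\top$ | $D_{(k)}1_k=0$ | | |

(a) If $\tau\not\subseteq\gamma$, the last row supplies a zero factor. Otherwise, the factors of $R_\tau M_\gamma^\top$ and $A_{\gamma,\tau}^+$ differ only by the scalars $n_k$ for $k\notin\gamma$, whose product is $n/n_\gamma$.

(b) In each of the first three rows, the factor of $A_{\gamma,\tau}^+$ times that of $M_\gamma$ is that of $R_\tau$.

(c) Since $1_k$ spans the kernel of $D_{(k)}$, we have $I_k=D_{(k)}^+D_{(k)}+1_k1_k^\top/n_k$. Substitute this for each $I_k$ in $M_\gamma$ and expand. By the last column, the term that takes the first summand exactly for $k\in\tau$ is $A_{\gamma,\tau}R_\tau$. ∎

**Proof of Theorem 1.** Let $\hat p=V^+v$. Its normal equations are

$$\sum_{j=1}^r\sigma_j^{-2}M_{\gamma_j}^\top\big(M_{\gamma_j}\hat p-y_j\big)=0.$$

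For $\tau\in\mathcal S$, multiply on the left by $(n_\tau/n)R_\tau$. Parts (a) and (b) of Lemma 1 give, in turn,

$$
0=\sum_{j\in J_\tau}\frac{n_\tau}{\sigma_j^2n_{\gamma_j}}A_{\gamma_j,\tau}^+\big(M_{\gamma_j}\hat p-y_j\big)
=\sum_{j\in J_\tau}\sigma_{\tau,j}^{-2}\big(R_\tau\hat p-z_{\tau,j}\big).
$$

Hence $R_\tau\hat p=\hat\alpha_\tau$ by (1).

For $\tau\notin\mathcal S$, part (a) gives $R_\tau V^\top=0$. Since $\hat p$ lies in the range of $V^\top$, we get $R_\tau\hat p=0$.

Part (c) now yields, for every $\gamma$,

$$
M_\gamma\hat p=\sum_{\tau\subseteq\gamma}A_{\gamma,\tau}R_\tau\hat p=\sum_{\tau\in\mathcal S,\,\tau\subseteq\gamma}A_{\gamma,\tau}\hat\alpha_\tau=\hat\mu_\gamma.
$$

If every $\sigma_j$ equals $\sigma$, then $V^+v=(\sigma M_{\mathcal Q}^+)(y/\sigma)=M_{\mathcal Q}^+y$. ∎

## Appendix B: Proofs of the Further Consequences

In this section, we prove the results of Section 4. We begin with two observations.

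First, Lemma 1(a), together with $R_\nu^\top=M_\nu^\top D_\nu^\top$ and $A_{\tau,\tau}^+=D_\tau$, gives

$$
R_\tau R_\nu^\top=\begin{cases}(n/n_\tau)D_\tau D_\tau^\top&\nu=\tau\\0&\nu\ne\tau.\end{cases}\tag{2}
$$

In the second case, transpose if necessary so that $\tau\not\subseteq\nu$.

Second, consider the square matrices

$$
T_k=\begin{bmatrix}1_k^\top\\D_{(k)}\end{bmatrix},\qquad U_k=\begin{bmatrix}1_k/n_k&D_{(k)}^+\end{bmatrix}.
$$

The identity used in Lemma 1(c) says that $U_kT_k=I_k$. Group the rows of $\bigotimes_{k\in\gamma}T_k$ by the set $\tau$ of factors in which a row of $D_{(k)}$ is chosen. The group for $\tau$ is $A_{\gamma,\tau}^+$. Thus $H_\gamma$ is this Kronecker product with its rows reordered, and so it is invertible. Grouping the columns of $\bigotimes_{k\in\gamma}U_k$ in the same way gives the blocks $A_{\gamma,\tau}$.

**Proof of Proposition 1.** The normal equations are $\sum_{\nu\in\mathcal T}R_\nu^\top(R_\nu\hat p-\alpha_\nu)=0$. For $\tau\in\mathcal T$, multiply by $R_\tau$. By (2) and the invertibility of $D_\tau D_\tau^\top$, we obtain $R_\tau\hat p=\alpha_\tau$. For $\tau\notin\mathcal T$, equation (2) gives $R_\tau R_{\mathcal T}^\top=0$, so $R_\tau\hat p=0$. Lemma 1(c) gives the stated formula. If each $\alpha_\tau$ minimizes $L_\tau$, then $\hat p$ minimizes every summand $L_\tau(R_\tau q)$, and hence their sum. ∎

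**Proof of Proposition 2.** The $z_\tau$ are jointly Gaussian, with means $R_\tau p$ by Lemma 1(b). By parts (a) and (b),

$$
\operatorname{Cov}(z_\tau,z_\nu)=\sigma^2A_{\gamma,\tau}^+(A_{\gamma,\nu}^+)^\top
=\sigma^2\frac{n_\gamma}{n}R_\tau M_\gamma^\top(A_{\gamma,\nu}^+)^\top
=\sigma^2\frac{n_\gamma}{n}R_\tau R_\nu^\top.
$$

Equation (2) gives the stated covariances and independence. The density identity is the change of variables $(z_\tau)_{\tau\subseteq\gamma}=H_\gamma y_\gamma$. ∎

**Proof of Proposition 3.** Applying $T_k$ takes $\mathcal O(n_k)$ operations. Applying $U_k=T_k^{-1}$ means recovering a vector from its total and its successive differences. A cumulative sum followed by a constant shift does this in $\mathcal O(n_k)$ operations.

To apply either Kronecker product to an array of size $n_\gamma$, take each $k\in\gamma$ in turn and apply the $k$th factor to the $n_\gamma/n_k$ lines along that axis. This costs $\mathcal O(c_\gamma)$, as does regrouping the entries by $\tau$.

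For each measurement $j$, one such transform produces all the $z_{\tau,j}$. They have $n_{\gamma_j}$ entries in total, in $2^{|\gamma_j|}\le n_{\gamma_j}$ blocks. Accumulating the numerators and denominators of (1) in a table indexed by $\tau$, and then dividing, therefore costs $\mathcal O(\sum_jc_{\gamma_j})$. The matrices $\Sigma_{\tau,j}$ are never formed.

For each $\gamma\in\mathcal W$, gather the blocks $\hat\alpha_\tau$ for $\tau\subseteq\gamma$, using zero when $\tau\notin\mathcal S$, and apply $\bigotimes_{k\in\gamma}U_k$. This computes Line 3 in $\mathcal O(c_\gamma)$ operations. ∎
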